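# A short proof of an exponential stability criterion for the PI plus reset integrator controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the linear matrix inequality (LMI) criterion of Davó, Gouaisbaut, Baños, Tarbouriech and Seuret for a linear plant under a PI plus reset integrator controller. The delay is constant, and the reset instants have bounded gaps and do not accumulate. Two terms of the criterion are misprinted in the arXiv text, and we show by examples that each must be corrected. For the corrected criterion we give a short, self-contained proof, with the same decay rate and weaker sign hypotheses. The strict LMIs are integrated over whole reset intervals to obtain one weighted energy estimate, from which the decay follows directly. No coercivity bound and no bound on a looped functional between resets is needed.

*Keywords:* time delay; reset control; sampled-data systems; exponential stability; LMI.

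## 1. Introduction

A reset integrator is an integrator whose state is set to zero at certain instants. The idea goes back to Clegg [2], and its use in feedback design is surveyed in [3]. Placed in parallel with a proportional-integral controller, it gives the PI+RI controller. Davó et al. [1] rewrote the delayed PI+RI loop as a sampled-data system. Their main result, [1, Proposition 3], is a family of LMIs certifying exponential stability with a prescribed rate $\alpha$.

The proof in [1], which is the only one we know, combines the looped functionals of Seuret [4] with the Bessel–Legendre functionals of Seuret and Gouaisbaut [5]. It first establishes an abstract stability theorem with five conditions on two functionals of a lifted state. It then verifies these conditions. The Lyapunov–Krasovskii (LK) functional is shown to be coercive in the current state. The looped functional is compared with it at and between the resets, by means of an added term with a large parameter and an auxiliary LMI. All this serves to extract a pointwise bound on the state from a nonstrict dissipation inequality.

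The present proof avoids these steps by keeping the margin in the strict LMIs. The LMIs act on a vector $\xi(t)$ of which both the state $x(t)$ and its derivative are linear functions. Integrated over whole reset intervals, they give

$$\int_0^\infty e^{2\alpha t}\|\xi(t)\|^2\,dt\le \text{const}\cdot\|\phi\|_W^2 ,$$

where $\phi$ is the initial function. The integrand dominates the derivative of $e^{2\alpha t}\|x(t)\|^2$ up to a constant, so this quantity is bounded, which is the assertion.

The LK functional, the multiplier terms and the convexity argument below are taken from [1, 4, 5], and the facts needed about them are proved here. Deducing stability from an integral estimate is also a classical idea. It underlies Datko's theorem [6], non-coercive Lyapunov theory [7, 8] and integral quadratic constraints [9, 10]. Dissipation inequalities are likewise summed over sampling intervals in [11, 12]. Our contribution is to observe that the LMIs of [1] already contain such an estimate, for the state and its derivative together and at the exact rate $\alpha$. No general stability theorem is then required.

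As printed, [1, Proposition 3] is false, because two terms of one matrix disagree with the derivatives computed in its proof. We prove the statement with those two terms restored (Remark 1). All references to [1] are to the arXiv text; we have not compared it with the journal version.

Section 2 describes the system. Section 3 states and proves the criterion. Section 4 shows that both corrections are necessary, and Section 5 concludes.

*Notation.* $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, $He(A)=A+A^\top$, and $\|v\|_S^2=v^\top Sv$. Column vectors are stacked as $(v_1,v_2)$. The space $W$ consists of the absolutely continuous functions $\phi:[-h,0]\to\mathbb R^n$ with $\dot\phi\in L^2$, and $\|\phi\|_W=\max\|\phi\|+\|\dot\phi\|_{L^2}$.

## 2. Problem statement

Let $h>0$ be the delay and $p_r\in[0,1]$ the reset ratio. A single-input single-output plant $(A_p,B_p,C_p)$ with state $x_p\in\mathbb R^{n_p}$ under PI+RI control obeys

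$$
\begin{aligned}
\dot x_p(t)&=A_px_p(t)+B_p\big[(1-p_r)x_I(t)+p_rx_R(t)-k_pC_px_p(t-h)\big],\\
\dot x_I(t)&=\dot x_R(t)=-k_iC_px_p(t-h),\qquad x_R(t_k^+)=0\quad(k\ge1).
\end{aligned}\tag{1}
$$

For given $0\le\mathcal T_m\le\mathcal T_M$, the reset instants are assumed to satisfy

$$0=t_0<t_1<\cdots,\qquad T_k:=t_{k+1}-t_k\in[\mathcal T_m,\mathcal T_M],\qquad t_k\to\infty. \tag{2}$$

After the first reset, $x_R(t)=x_I(t)-x_I(t_k)$ on $(t_k,t_{k+1}]$. From then on $x=(x_p,x_I)\in\mathbb R^n$, with $n=n_p+1$, solves the sampled-data system of [1]:

$$\dot x(t)=\Lambda x(t)+\Lambda_dx(t-h)+\Lambda Kx(t_k),\qquad t\in(t_k,t_{k+1}], \tag{3}$$

$$
\Lambda=\begin{bmatrix}A_p&B_p\\0&0\end{bmatrix},\qquad
\Lambda_d=\begin{bmatrix}-k_pB_pC_p&0\\-k_iC_p&0\end{bmatrix},\qquad
K=\begin{bmatrix}0&0\\0&-p_r\end{bmatrix}.
$$

We study (3) for all $k\ge0$, with $x=\phi\in W$ on $[-h,0]$. The method of steps gives a unique continuous solution, which is piecewise $C^1$ for $t\ge0$.

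## 3. Exponential stability analysis

### 3.1. Preliminaries

**Definition 1.** System (3) is *exponentially stable with decay rate $\alpha$* if there is a constant $C$ such that $\|x(t)\|\le Ce^{-\alpha t}\|\phi\|_W$ for all $t\ge0$, all $\phi\in W$ and all sequences (2).

This implies the $\epsilon$–$\delta$ property of [1, Definition 1]. The next statement, a version of [1, Proposition 1], transfers stability to the reset loop. It is not used in the proof of the main result.

**Proposition 1.** *If (3) is exponentially stable with decay rate $\alpha$, then there is $C'$ such that every solution $w=(x_p,x_I,x_R)$ of (1)–(2) with continuous initial function satisfies $\|w(t)\|\le C'e^{-\alpha t}\max_{[-h,0]}\|w\|$ for $t\ge0$.*

*Proof.* Resets do not increase $\|w\|$. By Gronwall's inequality, $w$ and $\dot x$ are therefore bounded on $[0,h+\mathcal T_M]$ by a fixed multiple of $\max_{[-h,0]}\|w\|$. The first reset instant $t_j\ge h$ lies in this interval. Apply Definition 1 with the time origin moved to $t_j$. Finally, use $|x_R(t)|\le\|x(t)\|+\|x(t_k)\|$ on $(t_k,t_{k+1}]$ and $t-t_k\le\mathcal T_M$. ∎

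Let $L_j$ be the Legendre polynomial of degree $j$ on $[-h,0]$. These polynomials are orthogonal, with $\int L_j^2=h/(2j+1)$, $L_j(0)=1$ and $L_j(-h)=(-1)^j$. For $S\ge0$, $f\in L^2$ and any integer $d\ge0$, Bessel's inequality applied to $S^{1/2}f$ reads

$$h\int_{-h}^0\|f\|_S^2\ \ge\ \sum_{j<d}(2j+1)\Big\|\int_{-h}^0L_jf\Big\|_S^2. \tag{4}$$

For $l<j$, integration by parts gives $\int L_j'L_l=1-(-1)^{j+l}$. Hence $hL_j'=-\sum_{l<j}\gamma_j^lL_l$, where

$$\gamma_j^l=-(2l+1)\big(1-(-1)^{j+l}\big)\quad(l<j),\qquad \gamma_j^l=0\quad(l\ge j).$$

Fix an integer $N\ge0$. For $t\in(t_k,t_{k+1}]$, put $m_j(t)=\frac1h\int_{-h}^0L_j(s)x(t+s)\,ds$ and

$$\xi(t)=\big(x(t),\,x(t-h),\,m_0(t),\dots,m_{N-1}(t),\,x(t_k)\big).$$

Let $N_1$ and $N_2$ select the first and last blocks of $\xi$, let $N_{12}=N_1-N_2$, and set

$$
F=[\Lambda\ \ \Lambda_d\ \ 0_{n,nN}\ \ \Lambda K],\qquad
\Gamma(j)=[I\ \ (-1)^{j+1}I\ \ \gamma_j^0I\ \cdots\ \gamma_j^{N-1}I\ \ 0],
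$$

$$
G=\begin{bmatrix}I_n&0&0&0\\0&0&hI_{nN}&0\end{bmatrix},\qquad
H=\begin{bmatrix}F\\ \Gamma(0)\\ \vdots\\ \Gamma(N-1)\end{bmatrix},\qquad
\Gamma_N=\begin{bmatrix}\Gamma(0)\\ \vdots\\ \Gamma(N)\end{bmatrix}.
$$

Equation (3) and one more integration by parts give

$$\dot x=F\xi,\qquad \int_{-h}^0L_j(s)\dot x(t+s)\,ds=\Gamma(j)\xi(t)\quad(0\le j\le N). \tag{5}$$

In particular, $z:=G\xi=(x,hm_0,\dots,hm_{N-1})$ is locally absolutely continuous and $\dot z=H\xi$.

### 3.2. Main result

Fix $\alpha>0$ and a partition $\mathcal T_m=\mathcal T_0\le\mathcal T_1\le\dots\le\mathcal T_M$. Define

$$h_1(\tau)=e^{2\alpha\tau},\qquad h_2(\tau,T)=\frac{e^{2\alpha T}-e^{2\alpha\tau}}{2\alpha},\qquad h_3(\tau,T)=e^{2\alpha T}\,\frac{e^{2\alpha\tau}-1}{2\alpha},$$

$$h_4(\tau,T)=\big((c-4)e^{\alpha T}+1\big)e^{2\alpha\tau}+2e^{2\alpha T},\qquad\text{with either } c=e^2\ \text{ or }\ c=e^{\alpha T}.$$

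In terms of the decision matrices of Proposition 2, let

$$
\begin{aligned}
\Sigma_N&=\operatorname{diag}(S,-e^{-2\alpha h}S,0_{(N+1)n}),\qquad R_N=e^{-2\alpha h}\operatorname{diag}(R,3R,\dots,(2N+1)R),\\
\Phi&=He(G^\top P_NH)+2\alpha G^\top P_NG+\Sigma_N+h^2F^\top RF-\Gamma_N^\top R_N\Gamma_N,\\
\Pi_{1,i}&=\Phi-N_{12}^\top Q_iN_{12}-He(N_{12}^\top Z_iN_2)+He(Y_iN_{12}),\\
\Pi_{2,i}&=F^\top U_iF+He(F^\top Q_iN_{12})+He(F^\top Z_iN_2).
\end{aligned}
$$

**Proposition 2.** *Suppose there are matrices $P_N\in\mathbb S^{(N+1)n}$, $S,R,Q_i,X_i,U_i\in\mathbb S^n$, $Z_i\in\mathbb R^{n\times n}$ and $Y_i\in\mathbb R^{(N+3)n\times n}$, with $S,R,X_i\ge0$ and $U_i>0$, such that*

$$P_N+\frac{e^{-2\alpha h}}h\operatorname{diag}(0_n,S,3S,\dots,(2N-1)S)\ge0 \tag{6}$$

*and, for $i=1,\dots,M$ and $T\in\{\mathcal T_{i-1},\mathcal T_i\}$,*

$$h_1(0)\Pi_{1,i}+h_2(0,T)\Pi_{2,i}+h_4(0,\mathcal T_i)N_2^\top X_iN_2<0, \tag{7}$$

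$$\begin{bmatrix}h_1(T)\Pi_{1,i}+h_4(T,\mathcal T_i)N_2^\top X_iN_2&h_3(T,\mathcal T_i)Y_i\\ h_3(T,\mathcal T_i)Y_i^\top&-h_3(T,\mathcal T_i)U_i\end{bmatrix}<0, \tag{8}$$

*where (8) is required only if $T>0$. Then system (3) is exponentially stable with decay rate $\alpha$.*

**Remark 1.** Conditions (6)–(8) are (28)–(32) of [1], with evident slips in the matrix dimensions repaired and with two corrections to $\Pi_{1,i}$.

- The term $2\alpha G^\top P_NG$ is missing from the statement in [1], although it appears in the computation [1, (50)].
- The statement in [1] has $He(N_2^\top Z_iN_2)$ in place of $He(N_{12}^\top Z_iN_2)$. The latter is the term obtained in [1, (54)].

The value $c=e^2$ is the printed one. The value $c=e^{\alpha T}$ makes [1, (58)] a tangent-line bound and may be what was intended, so we treat both. The remaining differences weaken the hypotheses: [1] requires $S,R,Q_i,X_i>0$, strict inequality in (6), and (8) also for $T=0$.

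*Proof.* The first three steps give a weighted energy estimate, and the fourth reads off the decay.

**1) The margin in the LMIs.** Put

$$\Psi_i(\tau,T)=h_1(\tau)\Pi_{1,i}+h_2(\tau,T)\Pi_{2,i}+h_3(\tau,\mathcal T_i)Y_iU_i^{-1}Y_i^\top+h_4(\tau,\mathcal T_i)N_2^\top X_iN_2.$$

This matrix is affine in $(u,v)=(e^{2\alpha\tau},e^{2\alpha T})$. In these variables, the region $0\le\tau\le T$, $\mathcal T_{i-1}\le T\le\mathcal T_i$ is a possibly degenerate trapezoid. Condition (7) and the Schur complement of (8) say that $\Psi_i<0$ at its vertices. By convexity and compactness, there is $\varepsilon>0$ such that, for every $i$,

$$\Psi_i(\tau,T)\le-\varepsilon e^{2\alpha\tau}I\quad\text{on this region}. \tag{9}$$

**2) The delay terms.** Along a solution, let

$$E(t)=e^{2\alpha t}z(t)^\top P_Nz(t)+\int_{t-h}^te^{2\alpha s}\Big(\|x(s)\|_S^2+h(s-t+h)\|\dot x(s)\|_R^2\Big)ds.$$

This function is locally absolutely continuous, and $E(0)\le C_0\|\phi\|_W^2$ for a constant $C_0$. Almost everywhere,

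$$\dot E=e^{2\alpha t}\xi^\top\big(\Phi+\Gamma_N^\top R_N\Gamma_N\big)\xi-h\int_{t-h}^te^{2\alpha s}\|\dot x(s)\|_R^2\,ds.$$

In both integrals $e^{2\alpha s}\ge e^{2\alpha t}e^{-2\alpha h}$. Apply (4) to $x(t+\cdot)$ with $d=N$ and use (6). Then apply it to $\dot x(t+\cdot)$ with $d=N+1$ and use (5). This gives, respectively,

$$E\ge0,\qquad \dot E\le e^{2\alpha t}\xi^\top\Phi\xi. \tag{10}$$

**3) Integration over one reset interval.** Fix $k$, choose $i$ with $T_k\in[\mathcal T_{i-1},\mathcal T_i]$, and write $\xi=\xi(t_k+\tau)$ for $0<\tau<T_k$. With $\zeta(\tau)=x(t_k+\tau)-x(t_k)=N_{12}\xi$, set

$$q(\tau)=\zeta^\top Q_i\zeta+2\zeta^\top Z_ix(t_k)+\int_0^\tau\|\dot\zeta(s)\|_{U_i}^2\,ds.$$

Then $q(0)=0$ and $\dot q=\xi^\top\Pi_{2,i}\xi$. Expanding the square below, with $\xi$ held fixed, shows that

$$q+\xi^\top\big(\Pi_{1,i}-\Phi+\tau Y_iU_i^{-1}Y_i^\top\big)\xi=\int_0^\tau\big\|\dot\zeta(s)+U_i^{-1}Y_i^\top\xi\big\|_{U_i}^2\,ds\ge0.$$

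We have $h_3(\tau,\mathcal T_i)\ge\tau h_1(\tau)$, because $\tau\le\mathcal T_i$ and $e^{2\alpha\tau}-1\ge2\alpha\tau$. Also $\partial_\tau h_2=-h_1$. Therefore

$$\xi^\top\Psi_i(\tau,T_k)\xi\ \ge\ h_1(\tau)\,\xi^\top\Phi\xi+\frac d{d\tau}\big(h_2(\tau,T_k)q(\tau)\big)+h_4(\tau,\mathcal T_i)\|x(t_k)\|_{X_i}^2. \tag{11}$$

Integrate over $[0,T_k]$. The middle term contributes zero, since $q(0)=h_2(T_k,T_k)=0$. The last term has a nonnegative integral. Indeed, if $c=e^2$ then $h_4>0$. For the other choice, put $a=e^{\alpha\mathcal T_i}$, $u=e^{2\alpha\tau}$ and $v=e^{2\alpha T_k}\le a^2$. Then $h_4(\tau,\mathcal T_i)=u(a^2+1-2u)+2(u-a)^2$, and the first summand integrates to $(v-1)(a^2-v)/(2\alpha)\ge0$.

Multiplying by $e^{2\alpha t_k}$ and using (9) and (10), we obtain

$$E(t_{k+1})-E(t_k)\le-\varepsilon\int_{t_k}^{t_{k+1}}e^{2\alpha t}\|\xi(t)\|^2\,dt.$$

Since $E\ge0$ and $t_k\to\infty$, summing over $k$ yields

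$$\int_0^\infty e^{2\alpha t}\|\xi(t)\|^2\,dt\le\frac{E(0)}\varepsilon. \tag{12}$$

**4) Decay.** From $x=N_1\xi$ and $\dot x=F\xi$ we get

$$\frac d{dt}\big(e^{2\alpha t}\|x\|^2\big)\le2(\alpha+\|F\|)\,e^{2\alpha t}\|\xi\|^2.$$

By (12), for all $t\ge0$,

$$e^{2\alpha t}\|x(t)\|^2\le\Big(1+\frac{2(\alpha+\|F\|)C_0}\varepsilon\Big)\|\phi\|_W^2.$$

The constant does not depend on the reset sequence. ∎

**Remark 2.** The function $E$ is the exponentially weighted LK functional of [1], and $h_2q$ is the weighted $Q_i,Z_i,U_i$ part of its looped functional. Here $h_2q$ is used only through its two zero boundary values, and $E$ is bounded below only by $0$. Consequently, the abstract theorem [1, Proposition 2], the coercivity bound, and the large-parameter construction [1, (44)–(49)] are all dispensed with. That construction is where [1] uses $Q_i>0$, which explains why this hypothesis disappears.

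## 4. Examples

The examples show that neither correction in Remark 1 can be omitted. They are valid for every $N$ and for both choices of $c$.

Take $A_p=0$, $B_p=C_p=1$, $k_p=3$, $k_i=1$, $p_r=0$ and $\alpha=1$. The characteristic function of (3) is $s^2+(3s+1)e^{-sh}$. It equals $1$ at $s=0$ and $1-2e^h<0$ at $s=-1$, so it has a root in $(-1,0)$. Thus, for every $h>0$, the system is not exponentially stable with decay rate $1$, either in the sense of Definition 1 or in that of [1].

The matrix $\Lambda+\Lambda_d$ is Hurwitz, so there is $P_0>0$ with $He(P_0(\Lambda+\Lambda_d))<0$. For $r,\delta>0$, take $M=1$, $h=\mathcal T_m=\mathcal T_M=\delta$ and

$$P_N=\operatorname{diag}(P_0,0),\quad S=X_1=\delta I,\quad R=Q_1=rI,\quad U_1=I,\quad Y_1=0.$$

All the sign conditions of [1] hold, and (6) is strict. The matrix in (8) is block diagonal with a negative definite lower block. As $\delta\to0$ with $r$ and $Z_1$ fixed, its upper block and the matrix in (7) both converge to the limit of $\Pi_{1,1}$. The LMIs therefore hold for small $\delta$ whenever this limit is negative definite.

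Put

$$D=N_{12}^\top N_{12}+\sum_{j=0}^N(2j+1)\Gamma(j)^\top\Gamma(j)\ge0.$$

If $\xi\in\ker D$, its first, second and last blocks are equal to a common vector $b$. Since $\gamma_j^{j-1}\ne0$, the equations $\Gamma(j)\xi=0$ for $1\le j\le N$ successively determine the other blocks as linear functions of $b$. Hence $b\ne0$ whenever $\xi\ne0$, and $F\xi=(\Lambda+\Lambda_d)b$.

### 4.1. Omission of the term $2\alpha G^\top P_NG$

Take $Z_1=0$, so that the other misprint has no effect. The limit is $He(N_1^\top P_0F)-rD$. Its first term is negative definite on $\ker D$, so the whole matrix is negative definite for large $r$ by Finsler's lemma. The LMIs as printed in [1] thus certify a decay rate that the system does not have.

### 4.2. Use of the term $He(N_2^\top Z_iN_2)$

Restore $2\alpha G^\top P_NG$, keep the printed $Z_i$ term, and take $Z_1=rI$. The limit is now

$$He(N_1^\top P_0F)+2N_1^\top P_0N_1-r\,(D+2N_2^\top N_2).$$

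Since $D+2N_2^\top N_2>0$, it is negative definite for large $r$, and the false rate is again certified. This computation uses no stability property of the loop, so the misprinted term would also certify unstable loops.

## 5. Conclusions

With two misprinted terms corrected, the LMIs of [1] imply exponential stability of the delayed PI+RI loop at the prescribed rate, uniformly over the reset sequences (2). The proof consists of Bessel's inequality, one completed square and an integration over the reset intervals. The margin in the strict LMIs supplies the control between resets, for which [1] needed a separate stability theorem and additional bounds on its functionals.
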